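\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sophistication and the friendship paradox:\\ a proof by one subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjerre-Nielsen and Busch study a linear-quadratic game of complements in which sophisticated agents correct for the friendship paradox and naive agents do not. Their main theorem describes how actions depend on the share of sophisticated agents when samples of neighbors are infinitely large. I prove the whole theorem by subtracting one equilibrium condition from the other, without solving either or taking a derivative. The proof requires a positive mean preference and complementarities weak enough for an equilibrium to exist. With two degrees, and under the original bound on complementarities, the same subtraction and a convexity lemma extend the conclusions about mixed populations to finite samples, for agents who observe both degrees.
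\end{abstract}

\section{Introduction}

People often judge what is normal by looking at their friends. Well-connected people appear in many circles of friends, so this judgment gives them too much weight. This is the \textit{friendship paradox} \citep{feld}.

Think of employees who decide how late to stay at the office. Each stays longer when she expects others to, and those with many contacts react most strongly. A naive employee takes her contacts to be typical and overestimates the usual working day. A sophisticated employee avoids this error, but she still has to keep up with colleagues who make it. How much of their error does she inherit, and how does that depend on how many they are?

\citet{bb}, henceforth BB, answer these questions for infinitely large samples in their Theorem~3, which they designate as their main result. A fully sophisticated population behaves as if there were no sampling bias, and a fully naive one acts more. In a mixed population the sophisticated act less than the naive, and their action falls non-linearly in their share.

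The first contribution of this note is a simpler proof of that theorem, for any number of degrees. As in BB, the mean preference must be positive and an equilibrium must exist. BB reduce their model to two equations and solve both in closed form. They then differentiate a quotient, sign the derivative through a chain of inequalities, and compare the solutions at each endpoint. Their proof also draws on a theorem about M-matrices for uniqueness and on an appendix about the estimator. I keep the two equations and the friendship paradox, and replace the rest by one observation: the \emph{gap} between naive and sophisticated expectations satisfies an equation of its own, which displays its sign, slope and curvature together.

The second contribution concerns finite samples, where BB leave the role of sophistication for future work. The subtraction needs no closed form, so it still applies. With two degrees and BB's bound on complementarities, their three conclusions about mixed populations hold at every sample size, for agents who observe both degrees. The proof of the main theorem does not use this extension.

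Section~\ref{sec:model} recalls the model and Section~\ref{sec:behavior} proves the results. Section~\ref{sec:perception} derives the sophisticated estimator. Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:conclusion} concludes. The Appendix collects the material on finite samples.

\section{Model}\label{sec:model}

The model is that of BB. A continuum of agents is linked by the configuration model. There are $K\ge2$ degrees $1\le d_1<\dots<d_K$, with population shares $\delta_k>0$ and ratios $\rho_k=d_k/d_1$. The degrees of an agent's neighbors are independent draws from
\[
\tilde\delta_k=\frac{\rho_k\delta_k}{\sum_l\rho_l\delta_l}.
\]

Agent $i$ has a bounded preference $\theta_i\ge0$, uncorrelated with degree, and its mean $E[\theta]$ is known. If her degree is $d_k$ and she expects the average action to be $x$, then the action $x_i\ge0$ gives her utility $\theta_ix_i+\alpha\rho_kx_ix-cx_i^2/2$, where $\alpha,c>0$. Her best response is
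\begin{equation}\label{eq:br}
x_i=\theta_i/c+\beta_kx,\qquad\text{where }\beta_k=\alpha\rho_k/c.
\end{equation}
BB's bound on complementarities is $\beta_K<1$.

An agent observes the vector $u$ of degree shares among her neighbors. If she is \emph{naive}, she estimates the degree distribution by $u$ and believes that everyone is naive. If she is \emph{sophisticated}, she knows that a share $\sigma$ of the agents of each degree is sophisticated, and her estimate is
\begin{equation}\label{eq:w}
w_k(u)=\frac{u_k/\rho_k}{\sum_l u_l/\rho_l}.
\end{equation}
Both kinds of agent act as if their estimate were correct and as if other agents' neighbors were drawn from $u$.

\emph{Infinite precision} is the limit $d_1\to\infty$ with the ratios $\rho_k$ fixed. By the law of large numbers, every agent then observes $u=\tilde\delta$. The naive estimate is therefore $\tilde\delta$. The sophisticated estimate is $w(\tilde\delta)=\delta$, since the factors $\rho_k$ cancel. In the \emph{benchmark} without sampling bias, $\delta$ is commonly known.

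\section{How sophistication affects behavior}\label{sec:behavior}

\subsection{Equilibrium expectations}

Put $t=E[\theta]/c$, $b=\sum_k\delta_k\beta_k$ and $\tilde b=\sum_k\tilde\delta_k\beta_k$. Since $\tilde\delta_k=\delta_k\beta_k/b$, the friendship paradox takes the form
\begin{equation}\label{eq:paradox}
\tilde b-b=\frac1b\sum_k\delta_k(\beta_k-b)^2>0.
\end{equation}
Under infinite precision, let $x_n$, $x_s$ and $x^*$ be the average action expected by a naive agent, by a sophisticated agent and in the benchmark. Averaging \eqref{eq:br} under each belief gives the equilibrium conditions
\begin{align}
x_n&=t+\tilde b\,x_n,\label{eq:n}\\
x_s&=t+b\,[\sigma x_s+(1-\sigma)x_n],\label{eq:s}\\
x^*&=t+b\,x^*.\label{eq:star}
\end{align}
The first two are the equations that BB solve in proving their Theorem~3.

\subsection{Equilibrium properties}

\noindent\textbf{Infinite precision.} All comparisons of actions hold the agent's preference and degree fixed.

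\begin{theorem}[BB, Theorem 3]\label{thm:main}
Let $K\ge2$, $E[\theta]>0$ and $\tilde b<1$. Under infinite precision the equilibrium is unique, and the following hold.
\begin{enumerate}
\item At $\sigma=1$, every agent takes her benchmark action.
\item At $\sigma=0$, every agent acts strictly more than in the benchmark.
\item For $\sigma\in[0,1]$,
\begin{enumerate}
\item the sophisticated action is strictly decreasing and strictly concave in $\sigma$, hence non-linear;
\item the naive action is the same as at $\sigma=0$;
\item the naive action strictly exceeds the sophisticated action.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
As $t>0$ and $0<b<\tilde b<1$, equations \eqref{eq:n}--\eqref{eq:star} in turn determine unique positive values of $x_n$, $x_s$ and $x^*$. By \eqref{eq:br}, an action is a strictly increasing affine function of the expectation, so it suffices to compare expectations. Equation \eqref{eq:n} does not contain $\sigma$, which is 3(b). At $\sigma=1$, equation \eqref{eq:s} is \eqref{eq:star}, which is part~1.

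Write the bracket in \eqref{eq:s} as $x_n-\sigma(x_n-x_s)$ and subtract \eqref{eq:s} from \eqref{eq:n}:
\begin{equation}\label{eq:gap}
\boxed{\;(1-\sigma b)(x_n-x_s)=(\tilde b-b)\,x_n.\;}
\end{equation}
The right side does not depend on $\sigma$ and is positive by \eqref{eq:paradox}. So the gap $x_n-x_s$ is a positive constant times $1/(1-\sigma b)$, which is positive, strictly increasing and strictly convex. This is 3(c) and 3(a). At $\sigma=1$ it gives $x_n>x^*$, which is part~2.
\end{proof}

The hypotheses lose nothing. The condition $\tilde b<1$ follows from BB's bound $\beta_K<1$, and if it fails while $t>0$, then \eqref{eq:n} has no non-negative solution. The condition $E[\theta]>0$ is implicit in BB, since otherwise all actions are zero. Part~3 covers both the mixed case $0<\sigma<1$ and the range $\sigma\in\{0,1\}$ printed in their statement.\footnote{For $K=2$, the formula in BB's Lemma~2 solves $x_s=t+\sigma^2bx_s+(1-\sigma)(\sigma b+\tilde b)x_n$, which differs from the equation \eqref{eq:s} used for their Theorem~3. The same subtraction then gives $x_n-x_s=(\tilde b-b)x_n\,\sigma/(1-\sigma^2b)$. All conclusions hold for this variant too, with 3(c) for $\sigma>0$.}

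Identity \eqref{eq:gap} separates two forces. A lone sophisticated agent lowers her expectation by $(\tilde b-b)x_n$, because she counts degrees correctly. When a share $\sigma$ of the population does the same, they also react to one another, and the correction is scaled by the multiplier $1/(1-\sigma b)$.

\medskip
\noindent\textbf{Finite precision.} Expectations are now functions $\xi_n,\xi_s$ of the observation $u$. Let $B_kg(u)=E[g(U)]$, where $U$ is the vector of shares in $d_k$ independent draws from $u$. The numbers $\tilde b$ and $b$ become the positive operators
\[
\tilde Mg(u)=\sum_ku_k\beta_kB_kg(u),\qquad Mg(u)=\sum_kw_k(u)\beta_kB_kg(u),
\]
and averaging \eqref{eq:br} gives
\begin{equation}\label{eq:finite}
\xi_n=t+\tilde M\xi_n,\qquad \xi_s=t+M[\sigma\xi_s+(1-\sigma)\xi_n].
\end{equation}
If $\beta_K<1$, the right side is a contraction of modulus at most $\beta_K$ in the supremum norm, so there is a unique continuous solution on the simplex. At the finitely many observable $u$, \eqref{eq:finite} is BB's matrix system.\footnote{Another agent's sample size is her own degree, as in the worked example of BB's Appendix~A.1. The display preceding that example prints the observer's degree instead.} Appendix~\ref{app:limit} checks that the solution tends to $(x_n,x_s)$ as precision grows.

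For $K=2$, identify $u$ and $w$ with their high-degree coordinates, so that $w=u/(u+\rho_2(1-u))$.

\begin{lemma}\label{lem:convex}
If $K=2$, $E[\theta]>0$ and $\beta_2<1$, then $\xi_n$ is convex and strictly increasing on $[0,1]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $K=2$, $E[\theta]>0$ and $\beta_2<1$, with any finite degrees $d_1<d_2$. Statements 3(a)--(c) of Theorem~\ref{thm:main} hold for agents with the same preference, degree and observation $u\in(0,1)$. At $u\in\{0,1\}$, naive and sophisticated actions coincide.
\end{theorem}

\begin{proof}
Again $\xi_n$ does not depend on $\sigma$. Subtracting the equations in \eqref{eq:finite} gives
\[
(I-\sigma M)(\xi_n-\xi_s)=h,\qquad h=(\tilde M-M)\xi_n=(u-w)(\beta_2B_2\xi_n-\beta_1B_1\xi_n).
\]
Let $0<u<1$, so that $0<w<u$. The naive equation, Jensen's inequality and Lemma~\ref{lem:convex} give
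\begin{align*}
(1-u)(\beta_2B_2\xi_n-\beta_1B_1\xi_n)(u)&=t+\beta_2B_2\xi_n(u)-\xi_n(u)\\
&\ge t-(1-\beta_2)\xi_n(u)>t-(1-\beta_2)\xi_n(1)=0.
\end{align*}
Thus $h$ is positive on $(0,1)$, and it is zero at the endpoints, where $w=u$. The operator $M$ preserves this property: a sample drawn from an endpoint stays there, while $d_2\ge2$ draws from an interior $u$ give an interior share with positive probability. Hence $\xi_n-\xi_s=\sum_{j\ge0}\sigma^jM^jh$ vanishes at the endpoints. At an interior $u$ it is a power series in $\sigma$ with positive coefficients, so it is positive, strictly increasing and strictly convex on $[0,1]$.
\end{proof}

\subsection{A simple example}

BB illustrate infinite precision with $\rho=(1,3/2)$, $\delta=(3/5,2/5)$, $E[\theta]=1/2$, $\alpha=4$ and $c=6$. Here $\beta_2=1$, but $b=4/5$ and $\tilde b=5/6$, so Theorem~\ref{thm:main} applies. We have $x_n=1/2$, and \eqref{eq:gap} reads
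\[
x_n-x_s=\frac1{60-48\sigma}.
\]
The gap is $1/36$ at $\sigma=1/2$ and $1/12$ at $\sigma=1$. When half the population is naive, a sophisticated agent therefore inherits two thirds of the naive excess over the benchmark.

\section{Recovering the degree distribution from neighbors}\label{sec:perception}

Theorem~\ref{thm:main} uses the rule \eqref{eq:w} only through $w(\tilde\delta)=\delta$. BB obtain the rule from a Lagrangian and a system of first-order conditions. The invariance of maximum likelihood under reparametrization gives it directly.

\begin{lemma}
The estimate $w(u)$ maximizes the likelihood over the simplex and is consistent.
\end{lemma}

\begin{proof}
The map $\delta\mapsto\tilde\delta$ multiplies by $\rho_k$ and normalizes, while $w$ divides by $\rho_k$ and normalizes. They are mutually inverse continuous maps of the simplex. The multinomial likelihood is maximized when the sampling probabilities equal the observed frequencies, that is, at $\tilde\delta=u$, or $\delta=w(u)$. As the sample grows, $u$ tends in probability to the true $\tilde\delta$, so $w(u)$ tends to the true $\delta$.
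\end{proof}

\section{Related Literature}\label{sec:literature}

The model, Theorem~\ref{thm:main} and equations \eqref{eq:n}--\eqref{eq:s} are due to BB. Theirs is the only earlier proof I know of. It is already elementary, and the concavity in 3(a) could be read from their derivative. The gain here is that \eqref{eq:gap} replaces those computations and carries over to operators. The game and the comparison of naive play with the benchmark come from \citet{jackson}, and \eqref{eq:paradox} is the variance identity of \citet{feld}. \citet{frick} study the related neglect of assortativity. \citet{charness} test the behavioral effect of the paradox in the laboratory, and \citet{leejo} survey the field.

That naive agents have a disproportionate influence under strategic complementarity is an idea of \citet{hw85,hw89}. The multiplier in \eqref{eq:gap} is an instance of it. Subtracting two linear fixed-point equations is the standard resolvent identity, and expanding an equilibrium as a power series is familiar from \citet{ballester}. Inverse-degree weighting is standard in network sampling \citep{volz}.

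For $K=2$ the $B_k$ are Bernstein operators, which \citet{salant} and BB use to study sample size in games. The formula for $B_ku^q$ in Appendix~\ref{app:convex} is the classical count of distinct parents in the Wright--Fisher model \citep[see][]{kingman}. BB also argue for convexity under finite precision, in the proof of their Theorem~4, by summing convex Bernstein polynomials. The weights in that sum depend on $u$, so convexity does not follow from that step alone, and I prove Lemma~\ref{lem:convex} independently.

\section{Conclusion}\label{sec:conclusion}

Under infinite precision, the gap between naive and sophisticated expectations is a fixed correction times a multiplier that grows with sophistication. BB's main theorem follows in full. With finite samples and two degrees, the same argument gives the conclusions about mixed populations at interior observations, provided $\beta_2<1$. I make no such claim for three or more degrees. BB's Theorem~4, which compares different sample sizes, is a separate statement that I neither use nor reprove. Appendix~\ref{app:precision} comments on it.

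\appendix
\section{Appendix: finite samples}

\subsection{The limit of infinite precision}\label{app:limit}

BB pass to infinite precision directly in the equilibrium conditions, as Section~\ref{sec:behavior} does. When $\beta_K<1$, this agrees with taking the limit of the equilibria.

Let $T$ be the map on the right side of \eqref{eq:finite}, with fixed point $\xi=(\xi_n,\xi_s)$. Let $\bar\xi$ solve \eqref{eq:finite} with every $B_k$ replaced by the identity. It is continuous, does not depend on $d_1$, and satisfies $\bar\xi(\tilde\delta)=(x_n,x_s)$. The contraction property gives
\[
(1-\beta_K)\,\|\xi-\bar\xi\|_\infty\le\|T\bar\xi-\bar\xi\|_\infty.
\]
The shares $U$ in $d_k$ draws satisfy $E|U-u|^2\le1/d_k$. By Chebyshev's inequality and uniform continuity, $B_kg\to g$ uniformly for every continuous $g$. The right side therefore tends to zero as $d_1\to\infty$. An agent's observation tends in probability to $\tilde\delta$, so her expectation tends in probability to $x_n$ or $x_s$, according to her rule.

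\subsection{Convexity of naive expectations}\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The naive equation is
\begin{equation}\label{eq:poly}
\xi_n=t+\beta_1(1-u)B_1\xi_n+\beta_2uB_2\xi_n.
\end{equation}
Each $B_k\xi_n$ is a polynomial of degree at most $d_k$, so $\xi_n(u)=\sum_{q=0}^{d_2+1}a_qu^q$. It suffices to show that every $a_q$ is positive.

Pick $q$ members of a sample of size $d_k$ uniformly with replacement, and let $Z_k(q)\le q$ be the number of distinct members picked. Computing in two ways the probability that all of them have high degree gives $B_ku^q=E[u^{Z_k(q)}]$.

Fix $0\le p\le d_2$ and add the coefficients of all powers above $u^p$ in \eqref{eq:poly}. For a polynomial $g=\sum_jg_ju^j$, this operation sends $(1-u)g$ to $-g_p$ and $ug$ to $\sum_{j\ge p}g_j$. Hence
\[
\sum_{q>p}a_q=\sum_{q\ge p}\kappa_{pq}a_q,\qquad
\kappa_{pq}=\beta_2\Pr[Z_2(q)\ge p]-\beta_1\Pr[Z_1(q)=p],
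\]
or equivalently
\[
\kappa_{pp}\,a_p=\sum_{q>p}(1-\kappa_{pq})\,a_q.
\]
Here $\kappa_{pq}\le\beta_2<1$. Also $\kappa_{pp}>0$, because $\beta_2>\beta_1$ and the probability that $p$ picks are all distinct is positive for $d_2$ and at least as large as for $d_1$. By downward induction on $p$, every $a_p$ is a positive multiple of $a_{d_2+1}$. The sum of the coefficients is $\xi_n(1)=t/(1-\beta_2)>0$, so all are positive.
\end{proof}

\subsection{Comparing sample sizes}\label{app:precision}

Under the hypotheses of Lemma~\ref{lem:convex}, the naive expectation at a fixed $u$ weakly falls when both degrees rise in proportion. Indeed, the Bernstein polynomials of a continuous convex function are pointwise non-increasing in their degree \citep[Chapter~7]{phillips}. If primes refer to the larger degrees, this gives $\xi_n\ge t+\tilde M'\xi_n$, and iterating gives $\xi_n\ge\xi_n'$. I do not prove the analogue for sophisticated agents.

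BB's Theorem~4, read with their Definition~1, asserts more. Given convexity under infinite precision, the expectation at the smaller degrees should exceed the piecewise linear \emph{interpolant} of the expectations at the larger degrees. This can fail when the grids of observable shares are not nested.

Take degrees $(2,4)$ and $(3,6)$, $\sigma=0$ and $\beta_1=\beta$ small, and put $m(u)=\beta(1+u)$. The infinite-precision expectations $\bar\xi_n=t/(1-m)$ and $\bar\xi_s=t+2\beta\bar\xi_n/(2-u)$ are convex in $u$. Since $B_k$ fixes affine functions, both $\xi_n$ and $\xi_n'$ equal $t(1+m+m^2)+O(\beta^3)$. For a low-degree agent who observes $u=1/2$, the interpolant minus her expectation is
\[
\tfrac12\big[\xi_n'(\tfrac13)+\xi_n'(\tfrac23)\big]-\xi_n(\tfrac12)=\frac{t\beta^2}{36}+O(\beta^3),
\]
which is positive for small $\beta$. This has no bearing on Theorem~\ref{thm:main}.

\end{document}
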